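\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The joint range of the $f$-entropies of two quantum states and their trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous convex function $f$, Pinelis gave the best bound on the difference between the $f$-entropies of two $d$-dimensional states in terms of their trace distance. We determine, for every such $f$ and every $d$, the entire joint range of the two entropies and the distance. The resulting bound on the difference is a maximum over an explicit two-parameter family of spectra, the same for all $f$. This family also yields the exact modulus of continuity of every continuous nondecreasing function of an $f$-entropy, including the R\'enyi entropies of order greater than $1$.

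We also find the exact range of the entropy difference when the difference of the states is prescribed, and, for $f(0)=0$, the best bound under an energy constraint in infinite dimension, for Hamiltonians with discrete spectrum. These two results extend known bounds for the von Neumann entropy.
\end{abstract}

\section{Summary and discussion}

Let $\rho$ and $\si$ be states, that is, positive semidefinite operators with unit trace. Except in Theorem~\ref{th:energy} and Corollary~\ref{cor:osc}, the underlying Hilbert space has finite dimension $d\ge2$. Fix a continuous convex function $f\colon[0,1]\to\R$. The trace distance and the $f$-entropy are
\[
T(\rho,\si):=\tfrac12\tr|\rho-\si|,\qquad S_f(\rho):=-\tr f(\rho).
\]
For a probability vector $p$ we likewise write $S_f(p):=-\sum_if(p_i)$. Adding an affine function to $f$ only shifts $S_f$, so we assume throughout that
\[
f(0)=f(1)=0.
\]
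The values of $S_f$ then fill the interval $[0,s_d]$, where $s_d:=-df(1/d)$.

The function $f_1(x):=x\ln x$ gives the von Neumann entropy $S$. For positive $\al\ne1$, the function $f_\al(x):=(x^\al-x)/(\al-1)$ gives the Tsallis entropy, and the R\'enyi entropy is
\[
R_\al=g_\al\circ S_{f_\al},\qquad g_\al(s):=\frac{\ln(1+(1-\al)s)}{1-\al}.
\]

Audenaert \cite{Aud} found the sharp form of the continuity bound of Fannes \cite{Fan} for $S$. Pinelis \cite{Pin} proved that, for every $f$ as above and with $\ep=T(\rho,\si)$,
\begin{equation}\label{eq:pin}
|S_f(\rho)-S_f(\si)|\le\De_{f;d}(\ep):=-f(1-\ep)-(d-1)f\Big(\frac{\ep}{d-1}\Big).
\end{equation}
Equality is attained with one of the states pure. Under mild regularity assumptions, Hanson and Datta \cite{HD19} had earlier found the modulus of continuity of $g\circ S_f$ for increasing concave $g$, and a pure state is extremal there as well. For convex $g$, which is the case of $R_\al$ with $\al>1$, they obtained Lipschitz bounds. Exact bounds are also available when the whole spectrum of one of the states is known \cite{HY,HD18,HOS}. Recently, sharp bounds were obtained for the conditional von Neumann entropy \cite{BCKLZ} and for conditional R\'enyi entropies of order in $[\frac12,1)$ \cite{CL}; conditioning is not considered here.

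Our main result identifies all the relations among the three numbers $S_f(\rho)$, $S_f(\si)$ and $T(\rho,\si)$. To state it, take $0<\ep\le1-\frac1d$. For $v>0$ put
\[
n:=\lceil\ep/v\rceil,\qquad r:=nv-\ep\in[0,v),
\]
and let $A_\ep$ be the set of all $(u,v)$ such that
\[
\frac{\ep}{d-1}\le v\le\frac1d,\qquad\frac{1-nv}{d-n}\le u\le1-(d-1)v.
\]
With each $(u,v)\in A_\ep$ we associate the probability vectors
\begin{equation}\label{eq:PQ}
P:=(u+\ep,\underbrace{y,\dots,y}_{d-1-n},r,\underbrace{0,\dots,0}_{n-1}),\qquad
Q:=(u,\underbrace{y,\dots,y}_{d-1-n},\underbrace{v,\dots,v}_{n}).
\end{equation}
Here $y:=(1-u-nv)/(d-1-n)$, and the entries $y$ are absent if $n=d-1$. The inequalities defining $A_\ep$ say precisely that $n\le d-1$ and that $Q$ is a probability vector with nonincreasing entries. We have $\frac12\|P-Q\|_1=\ep$ and
\begin{equation}\label{eq:D}
D(u,v):=S_f(Q)-S_f(P)=f(u+\ep)-f(u)-nf(v)+f(r).
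\end{equation}
For $t\in[0,s_d]$, let
\begin{equation}\label{eq:Det}
\De_{f;d}(\ep;t):=\max\{D(u,v)\colon(u,v)\in A_\ep,\ S_f(Q)\ge t\};
\end{equation}
we shall see that the maximum exists. For $\ep>1-\frac1d$ let $\De_{f;d}(\ep;t):=s_d$. Finally, for $1\le k\le d-1$ and $s,t\in[0,s_d]$, let
\begin{align*}
x_k(s)&:=\max\Big\{x\in\big[\tfrac kd,1\big]\colon-kf\Big(\frac xk\Big)-(d-k)f\Big(\frac{1-x}{d-k}\Big)\ge s\Big\},\\
\Theta_{f;d}(s,t)&:=\max_{1\le k\le d-1}\big(x_k(s)+x_{d-k}(t)-1\big).
\end{align*}

\begin{theorem}\label{th:range}
Let $0\le s\le t\le s_d$ and $0<\ep\le1$. There exist states with $S_f(\rho)=s$, $S_f(\si)=t$ and $T(\rho,\si)=\ep$ if and only if
\begin{equation}\label{eq:range}
t-s\le\De_{f;d}(\ep;t)\qquad\text{and}\qquad\ep\le\Theta_{f;d}(s,t).
\end{equation}
If $\ep\le1-\frac1d$, then $\De_{f;d}(\ep;t)\le\De_{f;d}(\ep)$, and this inequality is strict when $f$ is strictly convex and $t>\De_{f;d}(\ep)$. If $\ep>1-\frac1d$, then the second condition in \eqref{eq:range} implies $t\le\De_{f;d}(\ep)$.
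\end{theorem}

All proofs are deferred to Section~\ref{proofs}.

When the larger entropy $t$ is at most $\De_{f;d}(\ep)$, inequality \eqref{eq:pin} holds simply because $s\ge0$. So, for strictly convex $f$, Theorem~\ref{th:range} strictly improves \eqref{eq:pin} whenever the latter is not trivial. The joint range also lets us remove the concavity assumption on $g$ from the result of Hanson and Datta.

\begin{corollary}\label{cor:g}
Let $0<\ep\le1-\frac1d$, and let $g\colon[0,s_d]\to\R$ be continuous and nondecreasing. Then
\[
\max_{T(\rho,\si)\le\ep}|g(S_f(\rho))-g(S_f(\si))|=\max_{(u,v)\in A_\ep}\big[g(S_f(Q))-g(S_f(P))\big].
\]
In particular, for $\al>1$ the modulus of continuity of $R_\al$ is
\begin{equation}\label{eq:renyi}
\omega_{\al;d}(\ep)=\frac1{\al-1}\ln\max_{(u,v)\in A_\ep}\frac{(u+\ep)^\al+(d-1-n)y^\al+r^\al}{u^\al+(d-1-n)y^\al+nv^\al},
\end{equation}
and for each fixed $x>0$,
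\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\omega_{\al;d}\big(xd^{1/\al-1}\big)=\frac1{\al-1}\ln\max_{w\ge0}\frac{1+(w+x)^\al}{1+w^\al}.
\end{equation}
\end{corollary}

For $\al=2$, the limit \eqref{eq:limit} equals $2\operatorname{arsinh}(x/2)$.

Formula \eqref{eq:Det} is not a closed form, but for general $f$ neither of its two parameters can be dispensed with. Indeed, the points described next form a nonempty open set whenever $0<\ep<1-\frac2d$.

\begin{proposition}\label{prop:min}
Let $(u,v)\in A_\ep$ satisfy $n\le d-2$, $r>0$ and $v<y<u$. Then, for some strictly convex $f$ and some $t$, the point $(u,v)$ is the only maximizer in \eqref{eq:Det}.
\end{proposition}

Another way to sharpen \eqref{eq:pin} is to use more of the operator $\de=\rho-\si$ than its trace norm. Let $\de_+$ and $\de_-$ be the positive and negative parts of $\de$, each of trace $\ep$. Berta, Lami and Tomamichel \cite{BLT} and Audenaert et al.\ \cite{ABD} showed that
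\begin{equation}\label{eq:fund}
S(\si)-S(\rho)\le h(\ep)+\ep S(\de_-/\ep)-\ep S(\de_+/\ep),
\end{equation}
where $h$ is the binary entropy. The following theorem gives the exact counterpart of \eqref{eq:fund} for every $f$.

\begin{theorem}\label{th:diff}
Let $\de$ be a Hermitian operator with $\tr\de=0$ and $\ep:=\tr\de_+\in(0,1]$. Denote its positive eigenvalues by $a_1\ge\dots\ge a_k$ and its negative eigenvalues by $-b_1,\dots,-b_l$, and put
\begin{equation}\label{eq:Gamma}
\Gamma_f(\de):=\max_{\substack{w_1,\dots,w_k\ge0\\w_1+\dots+w_k=1-\ep}}\ \sum_{i=1}^k\big[f(w_i+a_i)-f(w_i)\big]-\sum_{j=1}^lf(b_j).
\end{equation}
As $(\rho,\si)$ runs over the pairs of states with $\rho-\si=\de$, the difference $S_f(\si)-S_f(\rho)$ takes exactly the values in $[-\Gamma_f(-\de),\Gamma_f(\de)]$.
\end{theorem}

For $f=f_1$, the $i$th summand in \eqref{eq:Gamma} is concave in $w_i$, with derivative $\ln(1+a_i/w_i)$. The maximum is therefore attained at $w_i=a_i(1-\ep)/\ep$, and $\Gamma_f(\de)$ is the right-hand side of \eqref{eq:fund}. When $f'$ is convex, Theorem~\ref{th:diff} shows that only the largest eigenvalue of $\de$ is needed in place of the sum $\ep$ of its positive eigenvalues.

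\begin{corollary}\label{cor:norm}
Suppose that $f\in C^1[0,1]$ and $f'$ is convex, as is the case for $f_\al$ with $\al\ge2$. Then
\begin{equation}\label{eq:top}
S_f(\si)-S_f(\rho)\le\De_{f;d}\big(\la_{\max}(\rho-\si)\big).
\end{equation}
For every unitarily invariant norm $\|\cdot\|$ and every $\eta\ge0$,
\[
\max_{\|\rho-\si\|\le\eta}|S_f(\rho)-S_f(\si)|=\De_{f;d}\big(\min(\eta/\kappa,1-\tfrac1d)\big),
\]
where $\kappa:=\|\diag(1,-\frac1{d-1},\dots,-\frac1{d-1})\|$.
\end{corollary}

\begin{remark}
Inequality \eqref{eq:top} fails for $f_\al$ if $0<\al<2$ and $d$ is even and large. To see this, let $\si=I/d$ and let $\rho$ be a normalized projector of rank $d/2$. The left-hand side is then a positive constant times $d^{1-\al}$, while the right-hand side is $\De_{f_\al;d}(1/d)=o(d^{1-\al})$. For bounds on $S$ that use the trace and operator norms together, see \cite{JD}.
\end{remark}

Lastly, the dimension in \eqref{eq:pin} can be replaced by a bound on the energy, as was done for $S$ by Winter \cite{Win}. The best bound for $S$ is due to Becker, Datta and Jabbour \cite{BDJ} for the harmonic oscillator, and to the same authors and Shirokov \cite{BDJS} for Hamiltonians satisfying the Gibbs hypothesis. For the Tsallis and R\'enyi entropies, \cite{BDJ} gives upper estimates by an approximation method. We find the best bound for every $f$.

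Let $H$ be a self-adjoint operator with an orthonormal eigenbasis and eigenvalues $0=E_1\le E_2\le\cdots$ tending to $\infty$. We keep the assumption $f(0)=f(1)=0$, so that $S_f$ takes values in $[0,\infty]$. Put $f^*(z):=\max_{0\le x\le1}(xz-f(x))\ge0$. For $0<\ep\le1$ and $E>0$, let
\[
\Phi:=\inf_{\beta,\nu\ge0,\ \mu\in\R}\Big[\beta E+\nu\ep+\mu+f^*(-\mu)+\sum_{i\ge2}f^*(-\mu-\nu-\beta E_i)\Big].
\]

\begin{theorem}\label{th:energy}
If $\tr H\si\le E$ and $T(\rho,\si)\le\ep$, then $S_f(\si)\le S_f(\rho)+\Phi$. No smaller constant can replace $\Phi$, even if $\rho$ is required to be a pure ground state. If $\Phi<\infty$ and $g\colon[0,\infty)\to\R$ is continuous, nondecreasing and concave, then
\[
\sup|g(S_f(\rho))-g(S_f(\si))|=g(\Phi)-g(0),
\]
the supremum being over all states with $\tr H\rho\le E$, $\tr H\si\le E$ and $T(\rho,\si)\le\ep$.
\end{theorem}

For the harmonic oscillator this gives the optimal H\"older exponent and constant.

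\begin{corollary}\label{cor:osc}
Let $E_i=i-1$ and $\frac12<\al<1$, and let $F$ be $S_{f_\al}$ or $R_\al$. If $\tr H\rho\le E$, $\tr H\si\le E$ and $T(\rho,\si)\le\ep$, then
\[
|F(\rho)-F(\si)|\le\frac1{1-\al}\Big(\frac{\al}{2\al-1}\Big)^{\al}E^{1-\al}\ep^{2\al-1}.
\]
For fixed $E$, the supremum of the left-hand side is asymptotic to the right-hand side as $\ep\downarrow0$.
\end{corollary}

\section{Proofs}\label{proofs}

We write $a\succcurlyeq b$ if the vector $a$ majorizes $b$. This means that the two vectors have the same sum and that, for each $k$, the sum of the $k$ largest entries of $a$ is at least the corresponding sum for $b$. Let $\la(X)$ be the vector of eigenvalues of a Hermitian operator $X$ in nonincreasing order, and let $e_1:=(1,0,\dots,0)$. We use the following standard facts; see \cite[Chapters II and III]{Bha}.

\begin{itemize}
\item[(F1)] If $p\succcurlyeq q$ are probability vectors, then $S_f(p)\le S_f(q)$.
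\item[(F2)] For $a\ge0$, the increment $f(x+a)-f(x)$ is nondecreasing in $x$. In particular, $f(x+a)\ge f(x)+f(a)$.
\item[(F3)] (Lidskii) $\la(X-Y)\succcurlyeq\la(X)-\la(Y)$. Hence $\|\la(X)-\la(Y)\|_1\le\tr|X-Y|$ (Mirsky).
\item[(F4)] (Ky Fan) If $\Pi$ is an orthogonal projector of rank $k$, then $\tr\Pi X\le\la_1(X)+\dots+\la_k(X)$.
\end{itemize}

Several devices in the next proof come from earlier work. Mirsky's inequality is applied as in \cite{Aud,Pin}. The vector $p^*$ and the water-filling construction are from \cite{HY,HD18,HOS}. Averaging the middle entries of a vector was used to bound a Lipschitz constant in \cite{AHD}.

\begin{lemma}\label{lem}
Let $0<\ep\le1-\frac1d$ and $0\le s\le t\le s_d$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] there are states with $S_f(\rho)=s$, $S_f(\si)=t$ and $T(\rho,\si)\le\ep$;
\item[\rm(b)] for some $(u,v)\in A_\ep$ we have $S_f(Q)\ge t$ and $D(u,v)\ge t-s$;
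\item[\rm(c)] for some $(u,v)\in A_\ep$ we have $S_f(Q)\ge t$ and $S_f(P)\le s$.
\end{itemize}
\end{lemma}

\begin{proof}
We call $(1-\ep,\frac\ep{d-1})$ the corner of $A_\ep$. At the corner, $P=e_1$ and $D=S_f(Q)=\De_{f;d}(\ep)$.

\emph{(a) implies (b).} Let $p:=\la(\rho)$ and $q:=\la(\si)$. By (F3), $\frac12\|p-q\|_1\le\ep$. If $q_1\ge1-\ep$, then, since $1-\ep\ge\frac1d$,
\[
q\succcurlyeq\big(q_1,\tfrac{1-q_1}{d-1},\dots,\tfrac{1-q_1}{d-1}\big)\succcurlyeq\big(1-\ep,\tfrac\ep{d-1},\dots,\tfrac\ep{d-1}\big).
\]
In this case $t\le\De_{f;d}(\ep)$, and (b) holds at the corner.

Suppose now that $q_1<1-\ep$. Let $j$ be the largest index with $q_1+\dots+q_j\le1-\ep$, and put
\begin{equation}\label{eq:m}
m:=(q_1,\dots,q_j,z,0,\dots,0),\qquad p^*:=m+\ep e_1,
\end{equation}
where $z\in[0,q_{j+1})$ is chosen so that $m$ has sum $1-\ep$. The entries of $p^*$ are nonincreasing, and for every $k$,
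\begin{equation}\label{eq:partial}
\sum_{i\le k}p_i^*=\min\Big(1,\ \ep+\sum_{i\le k}q_i\Big)\ge\sum_{i\le k}p_i.
\end{equation}
Thus $S_f(p^*)\le s$ by (F1).

Let $v>0$ be the solution of $\sum_i(v-m_i)_+=\ep$, and put $q_i^*:=\max(m_i,v)$. Then $q^*$ is a probability vector with nonincreasing entries, and $v\le\frac1d$. Let $c$ be a subgradient of $f$ at $v$. The function $f(x)-cx$ attains its minimum over $[m_i,1]$ at $q_i^*$, and $q_i\ge m_i$. Summing over $i$ gives $S_f(q^*)\ge S_f(q)=t$.

Next, $v\le q_j$, because
\[
\sum_i(q_j-m_i)_+\ge\sum_{i>j}(q_i-m_i)=\ep.
\]
The entries of $m$ that are less than $v$ therefore form a final block $(r,0,\dots,0)$ of some length $n$, where $1\le n\le d-j\le d-1$, $r\in\{0,z\}$ and $r<v$. The equation for $v$ reads $nv-r=\ep$, so $n=\lceil\ep/v\rceil$, in agreement with our notation.

The vectors $p^*$ and $q^*$ coincide in the positions $2,\dots,d-n$. Replace these entries, in both vectors, by their average. The result is the pair \eqref{eq:PQ} with $u=q_1$. The entries of $Q$ are still nonincreasing, so $(u,v)\in A_\ep$. By Jensen's inequality, the averaging raises both entropies by the same nonnegative amount. Hence $S_f(Q)\ge t$ and $D(u,v)=S_f(q^*)-S_f(p^*)\ge t-s$.

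\emph{(b) implies (c).} Write \eqref{eq:D} as
\[
D(u,v)=f(u+\ep)-f(u)-B(v),\qquad B(v):=nf(v)-f(nv-\ep).
\]
The function $B$ is continuous, since at a jump point $v=\ep/k$ of $n$ its value and both one-sided limits equal $kf(v)$. Between the jump points, $B$ is locally Lipschitz and $B'=n(f'(v)-f'(r))\ge0$ almost everywhere. So $B$ is nondecreasing. Together with (F2), this gives
\begin{equation}\label{eq:mono}
D(u',v')\ge D(u,v)\quad\text{whenever }u'\ge u\text{ and }v'\le v.
\end{equation}

Start at a point satisfying (b), and move to the corner in two stages. First keep $v$ fixed and increase $u$ to $1-(d-1)v$. Then decrease $v$ to $\frac\ep{d-1}$ while keeping $u=1-(d-1)v$. This path lies in $A_\ep$, and $D\ge t-s$ along it by \eqref{eq:mono}. The vector $Q$ varies continuously, because $n$ is constant in the first stage and $Q=(u,v,\dots,v)$ in the second.

If $S_f(Q)=t$ at some point of the path, then $S_f(P)=t-D\le s$ at that point. Otherwise $S_f(Q)>t$ along the whole path, and at the corner $S_f(P)=0\le s$.

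\emph{(c) implies (a).} By continuity, the segment joining $P$ and $Q$ contains vectors $p$ and $q$ with entropies $s$ and $t$. The states $\diag p$ and $\diag q$ are at distance at most $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:range}]
Let $\ep\le1-\frac1d$. The pairs of states with $T(\rho,\si)\le\ep$ and $S_f(\si)\ge t$ form a nonempty compact set. It contains $(\diag P,\diag Q)$ for every $(u,v)$ allowed in \eqref{eq:Det}. Apply the implication (a)$\Rightarrow$(b) to a pair that maximizes $S_f(\si)-S_f(\rho)$ on this set. It follows that the maximum in \eqref{eq:Det} exists.

Now let $\ep\in(0,1]$ be arbitrary, and put
\[
J:=\{T(\rho,\si)\colon S_f(\rho)=s,\ S_f(\si)=t\}.
\]
This set is nonempty and compact. The first assertion of the theorem follows from three claims.

\emph{Claim 1: $\min J\le\ep$ if and only if $t-s\le\De_{f;d}(\ep;t)$.} For $\ep\le1-\frac1d$ this is Lemma~\ref{lem}. For larger $\ep$ both inequalities hold, since $S_f$ takes all its values on the segment joining $e_1$ to the uniform vector.

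\emph{Claim 2: $\max J=\Theta_{f;d}(s,t)$.} Take states with entropies $s,t$ and spectra $p=\la(\rho)$, $q=\la(\si)$. There is an orthogonal projector $\Pi$ of some rank $k\in\{1,\dots,d-1\}$ with $T(\rho,\si)=\tr\Pi(\rho-\si)$. By (F4),
\[
T(\rho,\si)=\tr\Pi\rho+\tr(I-\Pi)\si-1\le\sum_{i\le k}p_i+\sum_{i\le d-k}q_i-1.
\]
Averaging the first $k$ and the last $d-k$ entries of $p$ separately does not decrease $S_f$. Hence $\sum_{i\le k}p_i\le x_k(s)$. In the same way $\sum_{i\le d-k}q_i\le x_{d-k}(t)$, so $\max J\le\Theta_{f;d}(s,t)$.

Conversely, fix $k$. By definition, some probability vector of entropy at least $s$ has mass $x_k(s)$ on its first $k$ coordinates. Move it along the segment towards $e_1$ until its entropy equals $s$. The mass on those coordinates does not decrease. Similarly, there is a vector of entropy $t$ with mass at least $x_{d-k}(t)$ on its last $d-k$ coordinates. The two diagonal states so obtained are at distance at least $x_k(s)+x_{d-k}(t)-1$.

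\emph{Claim 3: $J$ is an interval.} Let $W$ be the convex set of probability vectors with nonincreasing entries. For $p\in W$, let $\gamma_p\colon[0,2]\to W$ run affinely from the uniform vector to $\gamma_p(1)=p$, and then affinely to $e_1$. This path is nondecreasing for majorization, so $S_f\circ\gamma_p$ is a continuous nonincreasing function going from $s_d$ to $0$. Thus the compact set
\[
Z:=\{(p,\theta)\in W\times[0,2]\colon S_f(\gamma_p(\theta))=s\}
\]
has a nonempty interval as its fibre over each $p$. If $Z$ were the union of two disjoint nonempty compact sets, each fibre would lie in one of them, and their projections would disconnect $W$. So $Z$ is connected.

The image of $Z$ under $(p,\theta)\mapsto\gamma_p(\theta)$ is $\{p\in W\colon S_f(p)=s\}$. Since the unitary group is connected, the set of states of entropy $s$ is connected. The same holds for $t$, and Claim 3 follows from the continuity of $T$.

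It remains to compare with $\De_{f;d}(\ep)$. Let $\ep\le1-\frac1d$. On $A_\ep$ we have $v\ge\frac\ep{d-1}$ and $u\le1-\ep$, with $u=1-\ep$ only at the corner. By \eqref{eq:mono}, $D\le\De_{f;d}(\ep)$ on $A_\ep$. If $f$ is strictly convex, then $f(u+\ep)-f(u)$ is strictly increasing, so equality holds only at the corner. The corner is excluded from \eqref{eq:Det} when $t>\De_{f;d}(\ep)$.

Finally, let $1-\frac1d<\ep\le\Theta_{f;d}(s,t)$. Then $x_{d-k}(t)\ge\ep$ for some $k$, so some probability vector of entropy at least $t$ has an entry not exceeding $1-\ep<\frac1d$. Such a vector majorizes $(\frac\ep{d-1},\dots,\frac\ep{d-1},1-\ep)$, whence $t\le\De_{f;d}(\ep)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:g}]
The first formula follows from the implication (a)$\Rightarrow$(c) of Lemma~\ref{lem} and the equality $\frac12\|P-Q\|_1=\ep$. The choice $f=f_\al$, $g=g_\al$ gives \eqref{eq:renyi}.

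To prove \eqref{eq:limit}, put $c:=d^{1/\al-1}$ and $\ep:=xc$, so that $\ep\to0$ as $d\to\infty$. The ratio in \eqref{eq:renyi} equals
\[
1+\frac{(u+\ep)^\al-u^\al-(nv^\al-r^\al)}{\sum_iQ_i^\al}.
\]
By the mean value theorem and Jensen's inequality,
\[
0\le nv^\al-r^\al\le\al\ep v^{\al-1}\le\al\ep c^\al,\qquad\sum_iQ_i^\al\ge u^\al+(1-u)^\al c^\al.
\]
If $u\ge\sqrt\ep$, the ratio is at most $(1+\sqrt\ep)^\al$. Otherwise, with $w:=u/c$, it is at most
\[
1+(1-\sqrt\ep)^{-\al}\,\frac{(w+x)^\al-w^\al}{1+w^\al}.
\]
This gives the upper bound in \eqref{eq:limit}.

For the lower bound, fix $w>0$ and take $u=wc$ and $v=(1-u)/(d-1)$. For large $d$ we have $\frac1d\le u\le1-\ep$, so $(u,v)\in A_\ep$. Here $\sum_iQ_i^\al=c^\al(1+w^\al+o(1))$, and the ratio tends to $(1+(w+x)^\al)/(1+w^\al)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Let $f(x)=x^2+K|x-y|$ up to an affine term, with $K>0$ to be chosen, and let $t:=S_f(Q)$. Consider any other point $(u',v')\in A_\ep$ whose vector $Q'$ satisfies $S_f(Q')\ge t$. Put
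\[
\eta:=(u'-u)_++(v-v')_+,\qquad\zeta:=(u-u')_++(v'-v)_+,
\]
so that $\eta+\zeta>0$. The positive constants $c$ and $C$ below depend neither on $K$ nor on $(u',v')$.

The term $K|x-y|$ contributes at most $2K\ep$ to $D(u',v')$, and exactly $2K\ep$ to $D(u,v)$. The term $x^2$ contributes $2\ep u+\ep^2-B_0(v)$ to $D(u,v)$, where $B_0(v):=nv^2-r^2$. The function $B_0$ is continuous, and away from the jump points of $n$ its derivative is $2n(v-r)\in(0,2]$. The given $v$ is not a jump point, as $r>0$. Therefore
\begin{equation}\label{eq:gain}
D(u',v')-D(u,v)\le2\eta-c\zeta.
\end{equation}

Put $\xi:=\sum_i|Q_i'-y|-\sum_i|Q_i-y|$. Since $Q$ and $Q'$ have the same sum,
\[
\frac\xi2=\sum_i(Q_i'-y)_+-(u-y)=\sum_i(y-Q_i')_+-n(y-v).
\]
The first expression is at least $u'-u$. If $v'<v$, then $Q'$ has at least $n$ entries equal to $v'$, and the second expression is at least $v-v'$. Hence $\xi\ge\eta$ if $\eta>0$.

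The vector $Q'$ is a bounded function of $(u',v')$ and is affine near $(u,v)$. So the condition $S_f(Q')\ge S_f(Q)$ gives
\[
K\xi\le\|Q\|_2^2-\|Q'\|_2^2\le C(\eta+\zeta).
\]
Thus $K\eta\le C(\eta+\zeta)$ in all cases. For $K>C(2+c)/c$, the right-hand side of \eqref{eq:gain} is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:diff}]
Let $\rho-\si=\de$, and put $p:=\la(\rho)$ and $q:=p-\la(\de)$. By (F3), applied to $\rho$ and $\de$, we have $\la(\si)\succcurlyeq q$. So $q$ is a probability vector, and
\[
S_f(\si)-S_f(\rho)\le S_f(q)-S_f(p)=\sum_i[f(p_i)-f(q_i)].
\]
For $i\le k$ we have $p_i=q_i+a_i$. At the position of the eigenvalue $-b_j$ we have $q_i=p_i+b_j$, and so $f(p_i)-f(q_i)\le-f(b_j)$ by (F2). The other positions contribute $0$. Hence
\[
S_f(\si)-S_f(\rho)\le\sum_{i\le k}[f(q_i+a_i)-f(q_i)]-\sum_jf(b_j).
\]
Moreover, $\sum_{i\le k}q_i=\sum_{i\le k}p_i-\ep\le1-\ep$. By (F2), raising $q_1$ until this sum equals $1-\ep$ does not decrease the last bound. Thus $S_f(\si)-S_f(\rho)\le\Gamma_f(\de)$.

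Let $w$ be a maximizer in \eqref{eq:Gamma}, and let $\psi_1,\dots,\psi_k$ be orthonormal eigenvectors of $\de$ for $a_1,\dots,a_k$. With $\tau:=\sum_iw_i\psi_i\psi_i^*$, the states $\rho=\tau+\de_+$ and $\si=\tau+\de_-$ attain the bound. Exchanging $\rho$ and $\si$ gives the lower endpoint. The pairs with difference $\de$ form a convex set, so all intermediate values occur.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
We may assume that $\de:=\rho-\si\ne0$. Put $\phi(x):=f(x)-f'(0)x$. Then $\phi$ is convex and nondecreasing. Its derivative is convex and vanishes at $0$, and hence is superadditive. Replacing $f$ by $\phi$ does not change \eqref{eq:Gamma}.

The function maximized in \eqref{eq:Gamma} is convex in $w$, so the maximum is attained at a vertex of the simplex. As $\phi(1-\ep+a)-\phi(a)$ is nondecreasing in $a$, the vertex with $w_1=1-\ep$ is optimal. Thus, with $G(x):=\phi(x+a_1)-\phi(x)$,
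\[
\Gamma_f(\de)=G(1-\ep)+\sum_{i\ge2}\phi(a_i)-\sum_j\phi(b_j).
\]
We have $G'\ge\phi'(a_1)$ by superadditivity, and $\phi(a_i)\le a_i\phi'(a_1)$. Therefore
\[
G(1-\ep)+\sum_{i\ge2}\phi(a_i)\le G(1-\ep)+(\ep-a_1)\phi'(a_1)\le G(1-a_1).
\]
Since $l\le d-1$ and $\sum_jb_j=\ep\ge a_1$, Jensen's inequality gives $\sum_j\phi(b_j)\ge(d-1)\phi(\frac{a_1}{d-1})$. So
\[
\Gamma_f(\de)\le\phi(1)-\phi(1-a_1)-(d-1)\phi\big(\tfrac{a_1}{d-1}\big)=\De_{f;d}(a_1),
\]
which proves \eqref{eq:top}.

Averaging $\diag\la(\de)$ over the permutations of its last $d-1$ entries shows that $\|\de\|\ge\kappa a_1$. The function $\De_{f;d}$ is concave, with maximum $s_d$ at $1-\frac1d$. Hence $\|\de\|\le\eta$ implies $\De_{f;d}(a_1)\le\De_{f;d}(a)$, where $a:=\min(\eta/\kappa,1-\frac1d)$. The same argument applies to $-\de$. The bound is attained by $\diag e_1$ and $\diag(1-a,\frac a{d-1},\dots,\frac a{d-1})$.
\end{proof}

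\begin{proof}[Proof of Theorem~\ref{th:energy}]
Let $\mathcal K$ be the set of probability sequences $q$ with $q_1\ge1-\ep$ and $\sum_iE_iq_i\le E$. We first show that
\begin{equation}\label{eq:dual}
\Phi=M:=\sup_{q\in\mathcal K}S_f(q).
\end{equation}
Apply the inequality $-f(q_i)\le f^*(-z_i)+z_iq_i$ with $z_1=\mu$ and $z_i=\mu+\nu+\beta E_i$ for $i\ge2$. Summing over $i$ gives $M\le\Phi$.

For the converse, assume $M<\infty$. Let $V(c_1,c_2,c_3)$ be the supremum of $-\sum_if(q_i)$ over the sequences in $[0,1]$ with
\[
\sum_iq_i=c_1,\qquad\sum_{i\ge2}q_i\le c_2,\qquad\sum_iE_iq_i\le c_3.
\]
The function $V$ is concave on the convex set where these constraints are feasible, and it is nondecreasing in $c_2$ and $c_3$. The sequences $(c_1,0,\dots)$ and $(1,c_1-1,0,\dots)$ show that $(1,\ep,E)$ is an interior point of that set. As $V(1,\ep,E)=M$ is finite, $V$ is finite on the set and has a supergradient $(\mu,\nu,\beta)$ at this point, with $\nu,\beta\ge0$. Thus every finitely supported sequence $q$ in $[0,1]$ satisfies
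\[
\beta E+\nu\ep+\mu+\sum_i[-z_iq_i-f(q_i)]\le M.
\]
Maximizing over the coordinates separately gives $\Phi\le M$, and \eqref{eq:dual} is proved.

Let $p$ and $q$ list the nonzero eigenvalues of $\rho$ and $\si$ in nonincreasing order, followed by zeros if the rank is finite. Mirsky's inequality holds for positive trace-class operators, and Ky Fan's minimum principle applies to $H$. As in \cite{BDJ}, they give
\[
\tfrac12\|p-q\|_1\le\ep,\qquad\sum_iE_iq_i\le\tr H\si\le E.
\]
If $q_1\ge1-\ep$, then $q\in\mathcal K$ and $S_f(\si)\le\Phi$.

Otherwise define $j$, $m$ and $p^*$ as in \eqref{eq:m}, so that \eqref{eq:partial} holds. Choose $N>j$ with $\sum_{i>N}p_i\le p_j$. The finite vector $p':=(p_1,\dots,p_N,\sum_{i>N}p_i)$ has the same $j$ largest entries as $p$, and $p^*$ has at most $j+1$ nonzero entries. Hence $p^*\succcurlyeq p'$. By (F1), (F2) and the continuity of $f$,
\[
S_f(p^*)\le S_f(p')\le S_f(p).
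\]
The sequence $q^\circ:=(1-\ep,q_2-m_2,q_3-m_3,\dots)$ belongs to $\mathcal K$, because $E_1=0$. By (F2),
\[
-f(q_1)\le-f(q_1+\ep)-f(1-\ep),\qquad-f(q_i)\le-f(m_i)-f(q_i-m_i)\quad(i\ge2).
\]
Adding these inequalities, we get $S_f(q)\le S_f(p^*)+S_f(q^\circ)\le S_f(p)+\Phi$.

For optimality, take $\rho=\diag e_1$ and $\si=\diag q$ in the eigenbasis of $H$, with $q\in\mathcal K$, and use \eqref{eq:dual}.

Finally, let $\Phi<\infty$. If $\tr H\si\le E$ and $q$ is the eigenvalue sequence of $\si$, then $(1-\ep)e_1+\ep q\in\mathcal K$. By concavity, $S_f(\si)\le\Phi/\ep<\infty$. The upper bound in the last assertion now follows from $g(s+\Phi)-g(s)\le g(\Phi)-g(0)$, and the pairs just described give the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:osc}]
The function $g_\al$ is concave, with $g_\al(s)\le s$ and $g_\al(s)\sim s$ as $s\downarrow0$. By Theorem~\ref{th:energy}, it is therefore enough to show that $(1-\al)\Phi$ is at most, and is asymptotic to,
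\[
L:=\Big(\frac\al{2\al-1}\Big)^\al E^{1-\al}\ep^{2\al-1}.
\]
By \eqref{eq:dual}, $(1-\al)\Phi$ is the supremum of
\[
\sum_{k\ge1}z_k^\al-\Big[1-\Big(1-\sum_{k\ge1}z_k\Big)^\al\Big]
\]
over $z_k\ge0$ with $\sum z_k\le\ep$ and $\sum kz_k\le E$. The term in square brackets lies in $[0,\ep]$, and $\ep=o(L)$.

Put $\gamma:=1/(1-\al)>2$ and $\theta:=(\gamma-2)E/\ep$. H\"older's inequality and comparison with an integral give
\begin{align*}
\sum_{k\ge1}z_k^\al&\le\Big(\sum_{k\ge1}(\theta+k)z_k\Big)^\al\Big(\sum_{k\ge1}(\theta+k)^{1-\gamma}\Big)^{1-\al}\\
&\le(\theta\ep+E)^\al\Big(\frac{\theta^{2-\gamma}}{\gamma-2}\Big)^{1-\al}=L.
\end{align*}
For the lower bound take $z_k:=\ep(\gamma-1)\theta^{\gamma-1}(\theta+k)^{-\gamma}$. As $\ep\downarrow0$ we have $\theta\to\infty$, and comparison with integrals gives $\sum z_k\sim\ep$, $\sum kz_k\sim E$ and $\sum z_k^\al\sim L$. After multiplication by a factor $1-o(1)$, this sequence satisfies both constraints.
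\end{proof}

\end{document}
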